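\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\To}{\rightrightarrows}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cconv}{\operatorname{\overline{conv}}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Grothendieck sets and the linear sum conjecture\\ of Borwein and Yao}
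\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Borwein and Yao proved that the sum of a maximally monotone linear relation $A$ and a maximally monotone operator $B$ is maximal when $\dom A\cap\inte\dom B\neq\varnothing$. They conjectured that transversality of the domains is enough. A recent example of Yang refutes this.

We ask for which linear relations with proper domain the conjecture is nevertheless true. In every Banach space, it is necessary that the unit ball of $\gra A$ project onto a Grothendieck set. This is also sufficient for a class of relations that we call tame, and two examples show that tameness cannot be omitted. In particular, the conjecture holds in $\ell_\infty$ and $L_\infty[0,1]$ whenever $\dom A$ lies in a separable closed subspace not containing $\ell_1$. A space $C(\Omega)$ is a Grothendieck space exactly when the conjecture holds for the normal cones of its proper subspaces isomorphic to $c_0$. ZFC does not decide whether the conjecture holds for the normal cone of some nonreflexive proper closed subspace of a space of density $\aleph_1$.
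\end{abstract}

\section{Introduction}

In what follows $X$ is a real Banach space with dual $X^*$, pairing $\scal{\cdot}{\cdot}$ and closed unit ball $B_X$. Complex spaces are regarded as real ones. The graph and domain of $A\colon X\To X^*$ are written $\gra A$ and $\dom A$, and $P_X$ is the projection of $X\times X^*$ onto $X$. A pair $(x,x^*)$ is \emph{monotonically related} to $M\subseteq X\times X^*$ if $\scal{x-y}{x^*-y^*}\ge0$ for all $(y,y^*)\in M$. The set $M$ is \emph{monotone} if each of its points is monotonically related to it. An operator is \emph{maximally monotone} if its graph is maximal among monotone sets, and is a \emph{linear relation} if its graph is a subspace. A maximally monotone $A$ is \emph{of type (FPV)} if, for each open convex $U$ meeting $\dom A$, every pair in $U\times X^*$ monotonically related to $\gra A\cap(U\times X^*)$ belongs to $\gra A$.

For $r>0$ we put
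\[
\dom_rA:=\{x\in rB_X\mid Ax\cap rB_{X^*}\neq\varnothing\},\qquad D_A:=\dom_1A .
\]
The normal cone operator $N_V$ of a closed subspace $V$ is the maximally monotone linear relation with graph $V\times V^\perp$, so $D_{N_V}=B_V$. For bounded $D\subseteq X$ and $f\in X^*$ we write $\|f\|_D:=\sup_{x\in D}|\scal xf|$.

Rockafellar \cite{Rock} showed that in a reflexive space two maximally monotone operators have a maximal sum if $\dom A\cap\inte\dom B\ne\varnothing$. When $A$ is linear, reflexivity is not needed.

\begin{theorem}[Borwein and Yao]\label{t:BY}
\emph{(See \cite[Theorem~3.1 and Corollary~3.3]{BY}.)} Let $A$ be a maximally monotone linear relation and $B$ a maximally monotone operator with $\dom A\cap\inte\dom B\neq\varnothing$. Then $A+B$ is maximally monotone and of type (FPV).
\end{theorem}

Call $B$ \emph{transversal} to $A$ if
\begin{equation}\label{e:trans}
\bigcup_{\lambda>0}\lambda\,(\dom A-\dom B)=X .
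\end{equation}
We say that a maximally monotone linear relation $A$ has the \emph{sum property} if $A+B$ is maximally monotone for every maximally monotone $B$ transversal to $A$. The conjecture in \cite[Remark~4.2]{BY} is that every such $A$ has this property. Transversality was known to suffice when $X$ is reflexive or both operators are linear (see \cite{Si}), and when both domains have closed affine hulls and nonempty relative algebraic interiors \cite{VZ}. Theorem~\ref{t:BY} was extended in another direction, keeping the interior point, in \cite{BY2}.

In 2026 Yang \cite{Yang} disproved Rockafellar's sum conjecture, and Bo\c t \cite{Bot} simplified the construction. In Yang's examples one summand is a bounded operator of rank one, and $X$ can be any space having $c_0$ or $\ell_1$ as a subspace or a quotient. So the linear conjecture is false as well. By \cite[Proposition~4.1]{BY}, it then also fails for a relation with proper domain, the normal cone of the diagonal in $X\times X$.

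Here we ask which relations with $\dom A\ne X$ do have the sum property. The answer depends on how the domain is placed in $X$. A bounded set $D\subseteq X$ is a \emph{Grothendieck set} if every bounded linear map $X\to c_0$ sends it to a relatively weakly compact set \cite{Leung}. Equivalently, $\phi(f_n)\to0$ for every weak$^*$ null sequence $(f_n)$ in $X^*$ and every $\phi$ in the weak$^*$ closure of $D$ in $X^{**}$. If $B_X$ is such a set, $X$ is a \emph{Grothendieck space}; see \cite{GK}.

\begin{definition}
A maximally monotone linear relation $A$ is \emph{tame} if there is an absolutely convex weakly compact set $K\subseteq D_A$ such that
\begin{itemize}
\item[(T1)] the linear span of $K$ is dense in $\dom A$;
\item[(T2)] if $(f_n)$ is weakly null in $X^*$ and $\|f_n\|_K\to0$, then $\|f_n\|_{D_A}\to0$.
\end{itemize}
\end{definition}

For instance, $A$ is tame if its domain is a copy of $c_0$. It is also tame if $X$ has the Dunford--Pettis property and $\dom A$ lies in a separable closed subspace not containing $\ell_1$.

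Our main result, Theorem~\ref{t:main}, says that if $\dom A\neq X$ and $A$ has the sum property, then $D_A$ is a Grothendieck set, and that the converse holds for tame $A$. In a separable space, Grothendieck sets are just the relatively weakly compact sets, so our interest is in nonseparable spaces. For example, let $V$ be separable and nonreflexive, with no copy of $\ell_1$. Then the interior condition in Theorem~\ref{t:BY} can be weakened to \eqref{e:trans} for $N_V$ when $V$ is embedded in $\ell_\infty$, but not when $V$ is embedded in $V\times\RR$. We do not obtain a characterization for relations that are not tame.

Section~\ref{s:aux} contains the facts we quote and our technical lemmas. The main result is proved in Section~\ref{s:main}. Section~\ref{s:more} gives applications, shows that neither (T1) nor (T2) can be dropped, and lists two open problems.

\section{Auxiliary Results}\label{s:aux}

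The \emph{Fitzpatrick function} of an operator $A$ is
\[
F_A(x,x^*):=\scal x{x^*}-\inf_{(a,a^*)\in\gra A}\scal{x-a}{x^*-a^*}.
\]
It is convex and norm$\times$weak$^*$ lower semicontinuous. If $A$ is monotone, it agrees with the pairing on $\gra A$.

\begin{fact}[Voisei]\label{f:voi}
\emph{(See \cite[Theorem~3.4 and Corollary~5.6]{Voi} or \cite[Theorem~24.1(b)]{Si}.)} Let $A,B$ be maximally monotone. If $\bigcup_{\lambda>0}\lambda(P_X\dom F_A-P_X\dom F_B)$ is a closed subspace and $F_{A+B}\ge\scal\cdot\cdot$ on $X\times X^*$, then $A+B$ is maximally monotone.
\end{fact}

\begin{fact}[Simons]\label{f:fpv}
\emph{(See \cite[Theorem~46.1]{Si}.)} Maximally monotone linear relations are of type (FPV).
\end{fact}

\begin{fact}[Minimax]\label{f:mm}
\emph{(See \cite[Section~3]{Si}.)} Let $Z$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $\mathcal L$ be a convex set of continuous affine functions on $Z$. If $\min_Z\ell\le0$ for each $\ell\in\mathcal L$, then some $z\in Z$ satisfies $\ell(z)\le0$ for all $\ell\in\mathcal L$.
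\end{fact}

\begin{fact}[Debrunner and Flor]\label{f:df}
\emph{(See \cite{DF} or \cite[Lemma~1.7]{Ph}.)} If $M\subseteq X\times\rho B_{X^*}$ is monotone and $y\in X$, then $(y,y^*)$ is monotonically related to $M$ for some $y^*\in\rho B_{X^*}$. Hence, by Zorn's lemma, there is a map $T\colon X\to\rho B_{X^*}$ such that $M\cup\gra T$ is monotone.
\end{fact}

\begin{fact}[Lindenstrauss and Pe\l czy\'nski]\label{f:lp}
\emph{(See \cite[Theorem~8.1]{LP}.)} Let $Q\colon E\to Z$ be a bounded linear map between Banach spaces that is not weakly compact. Then there are bounded sequences $(z_k)_{k\ge1}$ in $E$ and $(g_n)_{n\ge1}$ in $Z^*$ such that $\scal{Qz_k}{g_n}$ equals $1$ for $k\le n$ and $0$ for $k>n$.
\end{fact}

From now on, $A$ is a maximally monotone linear relation on $X$.

\begin{lemma}\label{l:D}
The set $D_A$ is closed and absolutely convex, $\dom_rA=rD_A$, and $\dom A=\bigcup_nnD_A$. If $V=\dom A$ is closed, then $D_A$ contains a positive multiple of $B_V$.
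\end{lemma}

\begin{proof}
Let $x_n\to x$ with $x_n\in B_X$ and $x_n^*\in Ax_n\cap B_{X^*}$. If $x^*$ is a weak$^*$ cluster point of $(x_n^*)$, then $(x,x^*)$ is monotonically related to $\gra A$. So $x\in D_A$. The last assertion follows from Baire's theorem, and the others from linearity.
\end{proof}

For a maximally monotone $B$ we shall use the following qualification: there are $r,\delta>0$ and a weakly compact convex set $K_0$ with
\begin{equation}\label{e:W}
K_0\subseteq\dom_rA\qquad\text{and}\qquad\delta B_X\subseteq K_0-\cconv(\dom_rB).
\end{equation}
It remains true when $r$ is increased. The next lemma combines the minimax method of \cite{Si} with Minty's linearization argument.

\begin{lemma}\label{l:vi}
Let $B$ be maximally monotone and assume \eqref{e:W}. Let $K$ be weakly compact and convex, with $K_0\subseteq K\subseteq\dom A\cap rB_X$, and put $R:=4r^2/\delta$. Then there are $x\in K$ and $b^*\in Bx$ such that $\|b^*\|\le R$ and
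\[
\scal{y-x}{a^*+b^*}\ge0\qquad\text{for all } y\in K,\ a^*\in Ax .
\]
\end{lemma}

\begin{proof}
To $(m,m^*)\in\gra B$ and $(y,y^*)\in\gra A$ with $y\in K$, associate the function
\begin{align*}
(x,b^*)\mapsto{}&-\scal{x-m}{b^*-m^*}-\scal{y-x}{y^*+b^*}\\
&=\scal x{m^*+y^*}+\scal{m-y}{b^*}-\scal m{m^*}-\scal y{y^*}.
\end{align*}
It is affine and weak$\times$weak$^*$ continuous on $Z:=K\times RB_{X^*}$. Let $\mathcal L$ be the convex hull of these functions. For a convex combination $\ell\in\mathcal L$, let $\bar m,\bar m^*,\bar y,\bar y^*$ be the corresponding averages. By monotonicity, the averages of $\scal m{m^*}$ and $\scal y{y^*}$ are at least $\scal{\bar m}{\bar m^*}$ and $\scal{\bar y}{\bar y^*}$. Therefore
\begin{equation}\label{e:bar}
\ell(\bar y,0)\le\scal{\bar y-\bar m}{\bar m^*}.
\end{equation}

We claim that $\min_Z\ell\le0$. Put $d:=\bar m-\bar y$. If $d=0$, this follows from \eqref{e:bar}. Otherwise let $t:=\|d\|/\delta$. By \eqref{e:W} there are $\ell_n\in\mathcal L$, formed from vectors and functionals of norm at most $r$, whose averages satisfy $\bar y_n-\bar m_n\to d/t$. For $(\ell+t\ell_n)/(1+t)$ the right side of \eqref{e:bar} tends to $0$. So there are $x_n\in K$ with
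\[
\limsup_n\big(\ell(x_n,0)+t\ell_n(x_n,0)\big)\le0 .
\]
Since $|\ell_n(x_n,0)|\le4r^2$, we get $\min_K\ell(\cdot,0)\le4r^2t=R\|d\|$. Now $\ell(x,b^*)=\ell(x,0)+\scal d{b^*}$, and the claim follows.

Fact~\ref{f:mm} gives $(x,b^*)\in Z$ with
\[
\scal{x-m}{b^*-m^*}+\scal{y-x}{y^*+b^*}\ge0
\]
for all $(m,m^*)$ and $(y,y^*)$ as above. Taking $y=x$ shows that $b^*\in Bx$. Taking $(m,m^*)=(x,b^*)$ then gives $\scal{y-x}{y^*+b^*}\ge0$. Finally, for $a^*\in Ax$, replace $(y,y^*)$ by $(1-s)(x,a^*)+s(y,y^*)$, divide by $s$, and let $s\downarrow0$.
\end{proof}

All our counterexamples come from the following configuration.

\begin{definition}\label{d:obs}
A closed convex cone $C\subseteq X$ \emph{obstructs} $A$ if
\begin{itemize}
\item[(O1)] $C-\dom A=X$ and $C\cap(-C)\cap\dom A\neq\{0\}$;
\item[(O2)] there is $L>0$ such that, for every $\eta>0$, there is a family $(v_j,f_j)_{j\in J}$ in $(C\cap LD_A)\times LB_{X^*}$, with each $f_j$ nonnegative on $C$, satisfying
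\begin{gather}
\scal{v_j}{f_j}\ge1,\qquad\scal{v_j-v_k}{f_j-f_k}\le-1\quad(j\ne k),\label{e:anti}\\
\inf_{j\in J}\scal y{f_j}\le\eta\|y\|\qquad(y\in C\cap\dom A).\label{e:inf}
\end{gather}
\end{itemize}
\end{definition}

Condition \eqref{e:anti} holds whenever $J$ is linearly ordered and
\begin{equation}\label{e:tri}
\scal{v_k}{f_j}=\begin{cases}3,&j<k,\\1,&j=k,\\0,&j>k.\end{cases}
\end{equation}
Triangular arrays entered monotone operator theory with Gossez \cite{Gos}, and they also underlie \cite{Yang,Bot}. We use them in an inductive construction that keeps a prescribed convex set out of the domain.

\begin{lemma}\label{l:rem}
Suppose that $\dom A\ne X$ and that $C$ obstructs $A$. Let $G\subseteq C\cap\dom A$ be convex with $0\in G$, and put $G_n:=G\cap nD_A$. Let $S\subseteq C$ be nonempty, with $\dist(S,G_n)>0$ for all $n\ge1$. Then there is a monotone set $M$ with $S\subseteq P_XM\subseteq C$ such that no point of $G\times X^*$ is monotonically related to $M$.
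\end{lemma}

\begin{proof}
By (O1) there is $e\in C\setminus\dom A$ with $\|e\|\le1$. Put $\Lambda:=L+1$. For any family as in (O2), let $u_j:=v_j+e\in C$. Then $\|u_j\|,\|f_j\|\le\Lambda$, and \eqref{e:anti} holds with $u_j$ in place of $v_j$.

We construct index sets $I_0\subseteq I_1\subseteq\cdots$, points $p_i\in C$, and functionals $p^*_{i,n}$ for $i\in I_n$, so that
\begin{itemize}
\item[(a)] $M_n:=\{(p_i,p^*_{i,n})\mid i\in I_n\}$ is monotone and has bounded range;
\item[(b)] $\dist(P_XM_n,G_k)>0$ for every $k\ge1$.
\end{itemize}
We begin with $M_0:=S\times\{0\}$.

\emph{The inductive step.} Let $n\ge1$ and $M_{n-1}\subseteq X\times\rho B_{X^*}$. Let $T$ be given by Fact~\ref{f:df} for $M_{n-1}$, and put $d:=\dist(P_XM_{n-1},G_n)>0$. For $i\in I_{n-1}$ choose a subgradient $g_i$ of the convex function $\dist(\cdot,G_n)$ at $p_i$, and set
\[
p^*_{i,n}:=p^*_{i,n-1}+2^{-n}g_i .
\]
The pairs $(p_i,p^*_{i,n})$, $i\in I_{n-1}$, form a monotone set. Moreover $\|g_i\|\le1$, and $\scal{p_i-y}{g_i}\ge d$ for all $y\in G_n$.

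Put $\tau:=8\Lambda(\rho+1)+n$. Choose $\eta>0$ and $0<s\le1$ so small that
\begin{equation}\label{e:small}
\tau\eta n+s\big(\Lambda(2\rho+1)+\tau+\tau\Lambda^2\big)\le2^{-n}d,
\end{equation}
and take a family as in (O2) for this $\eta$. For each $y\in G_n$ choose $j=j(y)$ with
\begin{equation}\label{e:near}
\scal y{f_j}\le\inf_{k\in J}\scal y{f_k}+s/4 .
\end{equation}
Add a new index $(n,y)$, and assign to it the pair
\[
(q_y,q_y^*):=(y+su_j,\ Ty-\tau f_j).
\]
This defines $M_n$. It lies in $C\times X^*$ and has bounded range.

\emph{A new pair and an old pair.} Let $y\in G_n$, $j=j(y)$ and $i\in I_{n-1}$. We have $\scal{p_i}{f_j}\ge0$, while $\scal y{f_j}\le\eta n+s$ by \eqref{e:inf} and \eqref{e:near}. Hence, by \eqref{e:small},
\begin{align*}
\scal{q_y-p_i}{q_y^*-p^*_{i,n}}
&=\scal{y-p_i}{Ty-p^*_{i,n-1}}+2^{-n}\scal{p_i-y}{g_i}+s\scal{u_j}{Ty-p^*_{i,n}}\\
&\quad+\tau\scal{p_i}{f_j}-\tau\scal y{f_j}-s\tau\scal{u_j}{f_j}\\
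&\ge2^{-n}d-s\Lambda(2\rho+1)-\tau(\eta n+s)-s\tau\Lambda^2\ \ge\ 0 .
\end{align*}

\emph{Two new pairs.} Let $y,y'\in G_n$, $j=j(y)$ and $k=j(y')$. If $j=k$, the required inequality is the monotonicity of $T$. If $j\neq k$, then \eqref{e:near} gives $\scal{y-y'}{f_j-f_k}\le s/2$. So, by \eqref{e:anti},
\begin{align*}
\scal{q_y-q_{y'}}{q_y^*-q^*_{y'}}
&=\scal{y-y'}{Ty-Ty'}+s\scal{u_j-u_k}{Ty-Ty'}\\
&\quad-\tau\scal{y-y'}{f_j-f_k}-s\tau\scal{u_j-u_k}{f_j-f_k}\\
&\ge-4s\Lambda\rho-s\tau/2+s\tau\ \ge\ 0 .
\end{align*}
This proves (a). All the points $q_y$ lie in $se+(n+L)D_A$. Their distance from $G_k$ is therefore at least $\dist(se,(n+L+k)D_A)$, which is positive by Lemma~\ref{l:D}. This proves (b).

\emph{The limit.} For each index $i$, the sequence $(p^*_{i,n})_n$ converges in norm to some $p_i^*$ within distance $1$ of its first term. The set $M$ of all pairs $(p_i,p_i^*)$ is monotone, and $S\subseteq P_XM\subseteq C$.

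Suppose that $(y,y^*)\in G\times X^*$ is monotonically related to $M$. For all large $n$ we have $y\in G_n$. With $i=(n,y)$ and the notation of step $n$,
\[
0\le\tfrac1s\scal{p_i-y}{p_i^*-y^*}=\scal{u_j}{p_i^*-y^*}\le\Lambda(\rho+1)-\tau+\Lambda\|y^*\|\le\Lambda\|y^*\|-n .
\]
This is impossible for large $n$.
\end{proof}

\section{Main Result}\label{s:main}

We first prove a sum theorem under \eqref{e:W}. The use of Facts~\ref{f:voi} and~\ref{f:fpv} is taken from \cite{BY}.

\begin{proposition}\label{p:W}
If $B$ is maximally monotone and \eqref{e:W} holds, then $A+B$ is maximally monotone and of type (FPV).
\end{proposition}

\begin{proof}
By Lemma~\ref{l:vi}, $\dom(A+B)\ne\varnothing$. Let $U$ be an open convex set containing a point $x_0\in\dom(A+B)$, and let $(z,z^*)\in U\times X^*$. We claim that
\begin{equation}\label{e:NI}
\inf\{\scal{z-x}{z^*-w^*}\mid x\in U,\ w^*\in(A+B)x\}\le0 .
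\end{equation}
Replacing $B$ by $B-z^*$ and increasing $r$, we may assume that $z^*=0$, that $\|z\|+1\le r$, and that $x_0\in\dom_rA\cap\dom_rB$. For $0<t\le1$, condition \eqref{e:W} also holds for $(1-t)x_0+tK_0$ and $t\delta$. So we may further assume that $K_0\subseteq U$.

Suppose first that $z\notin\overline{\dom A}$. Take $g\in(\dom A)^\perp$ with $\scal zg=1$. Maximality of $A$ gives $\RR g\subseteq A0$, so the infimum in \eqref{e:NI} is $-\infty$.

Now let $z\in\overline{\dom A}$. There are $(a_n,a_n^*)\in\gra A$ with
\[
a_n\in U,\qquad\|z-a_n\|\le1/n,\qquad\scal{z-a_n}{a_n^*}\ge0 .
\]
Indeed, if $z\in\dom A$ take $a_n=z$, and otherwise apply Fact~\ref{f:fpv} to the pair $(z,0)$ and small open balls about $z$. Lemma~\ref{l:vi}, applied to $\conv(K_0\cup\{a_n\})\subseteq U$, yields a point $x_n=t_na_n+(1-t_n)y_n$, with $t_n\in[0,1]$ and $y_n\in K_0$, and a functional $b_n^*\in Bx_n$ with $\|b_n^*\|\le R$. Choose $y_n^*\in Ay_n$ with $\|y_n^*\|\le r$, and put
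\[
w_n^*:=t_na_n^*+(1-t_n)y_n^*+b_n^*\in(A+B)x_n .
\]
The lemma gives $\scal{a_n-x_n}{w_n^*}\ge0$. Therefore
\[
\scal{z-x_n}{w_n^*}\ge\scal{z-a_n}{w_n^*}\ge-(r+R)/n,
\]
and \eqref{e:NI} follows.

For $U=X$, \eqref{e:NI} says that $F_{A+B}\ge\scal\cdot\cdot$. The set
\[
P_X\{(x,x^*)\mid\|x^*\|\le r,\ F_B(x,x^*)\le r^2\}
\]
contains $\dom_rB$, is convex, and is closed by weak$^*$ compactness. So \eqref{e:W} gives $\delta B_X\subseteq P_X\dom F_A-P_X\dom F_B$. By Fact~\ref{f:voi}, $A+B$ is maximally monotone.

Finally, write $c(x,x^*):=\scal x{x^*}$. Suppose that $p\in U\times X^*$ is monotonically related to $M:=\gra(A+B)\cap(U\times X^*)$ but is not in $\gra(A+B)$. By maximality, $c(p-q)<0$ for some $q\in\gra(A+B)$. For small $t>0$ the point $p_t:=(1-t)p+tq$ lies in $U\times X^*$, and for every $m\in M$,
\[
c(p_t-m)=(1-t)c(p-m)+t\,c(q-m)-t(1-t)c(p-q)\ge-t(1-t)c(p-q)>0 .
\]
This contradicts \eqref{e:NI}. Hence $A+B$ is of type (FPV).
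\end{proof}

\begin{remark}
If $x_0\in\dom A\cap\inte\dom B$, local boundedness of $B$ gives \eqref{e:W} with $K_0=\{x_0\}$. Thus Proposition~\ref{p:W} contains Theorem~\ref{t:BY}.
\end{remark}

We turn to the negative direction.

\begin{proposition}\label{p:obs}
Suppose that $\dom A\ne X$ and that some cone $C$ obstructs $A$. Then there is a maximally monotone $B$ such that $\dom A-\dom B=X$ and $A+B$ is not maximally monotone.
\end{proposition}

\begin{proof}
Take $x_0\in C\cap(-C)\cap\dom A$ and $h\in X^*$ with $\scal{x_0}h=1$. Take $e_1\in C\setminus\dom A$. By (O1), $-e_1=e_2-2z$ for some $e_2\in C$ and $z\in\dom A$. Then $e_2\notin\dom A$ and $z=(e_1+e_2)/2\in C$. Adding the same multiple of $x_0$ to $e_1$, $e_2$ and $z$, we may assume that $\scal zh=0$. The sets
\[
G:=\{y\in C\cap\dom A\mid\scal yh\le1\},\qquad S:=\{e_1,e_2\}\cup\{x\in C\mid\scal xh\ge2\}
\]
satisfy the hypotheses of Lemma~\ref{l:rem}, because $D_A$ is closed. Let $M$ be given by that lemma.

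Since $2x_0\in S$, the set $M$ contains a pair $(2x_0,x_0^*)$. Adjoin to $M$ all pairs $(2x_0,x_0^*+g)$ with $g\le0$ on $C$. The enlarged set is monotone because $P_XM-2x_0\subseteq C$. Let $B$ be a maximally monotone extension of it. If $x\in\dom B$, testing against the adjoined pairs and scaling $g$ gives $\scal{x-2x_0}g\le0$ for all such $g$. Hence $x\in C$. Thus $S\subseteq\dom B\subseteq C\setminus G$, and in particular
\begin{equation}\label{e:gap}
\scal xh>1\qquad\text{for all }x\in\dom A\cap\dom B .
\end{equation}

Every $x\in X$ can be written as $a-y$ with $a\in\dom A$ and $y\in C$. Then $x=(a+\lambda x_0)-(y+\lambda x_0)$, and $y+\lambda x_0\in S$ for large $\lambda$. So $\dom A-\dom B=X$.

Choose $e_i^*\in Be_i$ for $i=1,2$, and $a_0^*\in Az$. Put
\[
b_0^*:=\tfrac12(e_1^*+e_2^*),\qquad\gamma:=\tfrac14\scal{e_1-e_2}{e_1^*-e_2^*}\ge0,\qquad z^*:=a_0^*+b_0^*-\gamma h .
\]
For $(x,b^*)\in\gra B$, averaging the two inequalities $\scal{x-e_i}{b^*-e_i^*}\ge0$ gives $\scal{x-z}{b^*-b_0^*}\ge-\gamma$. If also $a^*\in Ax$, then monotonicity of $A$ and \eqref{e:gap} yield
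\[
\scal{x-z}{a^*+b^*-z^*}\ge-\gamma+\gamma\scal xh\ge0 .
\]
So $(z,z^*)$ is monotonically related to $\gra(A+B)$. But $z\in G$, so $z\notin\dom(A+B)$.
\end{proof}

\begin{proposition}\label{p:seq}
Let $Z$ be a Banach space whose dual ball is weak$^*$ sequentially compact. If there is a bounded linear map $Q\colon X\to Z$ such that $Q(D_A)$ is not relatively weakly compact, then some cone obstructs $A$.
\end{proposition}

\begin{proof}
With the maximum norm, $\gra A$ is a Banach space whose unit ball projects onto $D_A$. Let $(z_k)$ and $(g_n)$ be given by Fact~\ref{f:lp} for $QP_X\colon\gra A\to Z$. Passing to the same subsequence of both, we may assume that $g_n\to g$ weak$^*$. For $j,k\ge0$ put $x_k:=P_Xz_{k+2}$ and $f_j:=Q^*(g-g_{j+1})$. Then $(f_j)$ is weak$^*$ null, $(x_k)$ lies in a multiple of $D_A$, and $\scal{x_k}{f_j}$ equals $1$ for $j\le k$ and $0$ for $j>k$.

Let $C:=\{x\mid\scal x{f_j}\ge0\text{ for all }j\ge1\}$. It contains every $x_k$, and also $-x_0\ne0$. Given $x\in X$, the numbers $m_k:=\sup_{j\ge k}|\scal x{f_j}|$ decrease to $0$. By Lemma~\ref{l:D},
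\[
a:=\sum_{k\ge1}(m_k-m_{k+1})x_k\in\dom A .
\]
Since $\scal a{f_j}=m_j$ for $j\ge1$, we have $x+a\in C$. This proves (O1). For $j\ge1$ put $v_j:=2x_{j-1}+x_j$. Then \eqref{e:tri} holds, and \eqref{e:inf} holds for every $\eta$ because $(f_j)$ is weak$^*$ null. This proves (O2).
\end{proof}

\begin{theorem}[Grothendieck criterion]\label{t:main}
Let $A$ be a maximally monotone linear relation on a Banach space $X$.
\begin{itemize}
\item[\rm(i)] If $\dom A\ne X$ and $D_A$ is not a Grothendieck set, then there is a maximally monotone $B$ such that $\dom A-\dom B=X$ and $A+B$ is not maximally monotone.
\item[\rm(ii)] If $A$ is tame and $D_A$ is a Grothendieck set, then $A+B$ is maximally monotone and of type (FPV) for every maximally monotone $B$ transversal to $A$.
\end{itemize}
In particular, a tame relation with $\dom A\neq X$ has the sum property if and only if $D_A$ is a Grothendieck set.
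\end{theorem}

\begin{proof}
(i) Apply Proposition~\ref{p:seq} with $Z=c_0$, and then Proposition~\ref{p:obs}.

(ii) By \eqref{e:trans} there is $x_0\in\dom A\cap\dom B$. For all large integers $r$ we have $x_0\in\dom_rA\cap\dom_rB$. For these $r$, the sets $Z_r:=\cconv(\dom_rA-\dom_rB)$ increase and contain $0$, and $X=\bigcup_rrZ_r$. By Baire's theorem some $Z_r$ has an interior point. A negative multiple of that point lies in some $Z_{r'}$. So we may fix $r$ and $\delta>0$ with $\delta B_X\subseteq Z_r$. Put
\[
\sigma(f):=\sup_{m\in\dom_rB}\scal{x_0-m}f\ge0\qquad(f\in X^*).
\]
Since $x_0\in rD_A$, the inclusion $\delta B_X\subseteq Z_r$ gives
\begin{equation}\label{e:coer}
\delta\|f\|\le2r\|f\|_{D_A}+\sigma(f)\qquad(f\in X^*).
\end{equation}
Let $K$ satisfy (T1) and (T2). We claim that there is $\delta'>0$ with
\begin{equation}\label{e:coerK}
\delta'\|f\|\le\|f\|_K+\sigma(f)\qquad(f\in X^*).
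\end{equation}

Suppose not. Then there are $f_n$ of norm one with $\|f_n\|_K\to0$ and $\sigma(f_n)\to0$. By (T1), $f_n\to0$ pointwise on $\dom A$. Hence
\begin{equation}\label{e:eps}
\sup_{m\in\dom_rB}\scal{-m}{f_n}=\sigma(f_n)-\scal{x_0}{f_n}\longrightarrow0 .
\end{equation}
The closed convex set $\{x\mid\limsup_n\scal x{f_n}\le0\}$ therefore contains $Z_r$, and so contains $\delta B_X$. Thus $(f_n)$ is weak$^*$ null.

Next let $\phi\in\delta B_{X^{**}}$. By Goldstine's theorem and weak$^*$ compactness, $\phi=r\phi_1-\phi_2$, where $\phi_1$ and $\phi_2$ lie in the weak$^*$ closures of $D_A$ and $\conv(\dom_rB)$ respectively. Since $D_A$ is a Grothendieck set, $\phi_1(f_n)\to0$. Together with \eqref{e:eps} this gives $\limsup_n\phi(f_n)\le0$. The same holds for $-\phi$, so $(f_n)$ is weakly null. By (T2), $\|f_n\|_{D_A}\to0$. This contradicts \eqref{e:coer}, and \eqref{e:coerK} is proved.

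The right side of \eqref{e:coerK} is the support function of the closed convex set $x_0+K-\cconv(\dom_rB)$. So this set contains $\delta'B_X$. Thus \eqref{e:W} holds for $K_0=x_0+K$, with constants $r+1$ and $\delta'$. Proposition~\ref{p:W} completes the proof.
\end{proof}

Tameness can often be read off from classical properties of the spaces involved. We write $\mathcal K(H)$ and $\mathcal B(H)$ for the compact and the bounded operators on a complex Hilbert space $H$.

\begin{proposition}\label{p:tame}
The relation $A$ is tame in each of the following cases.
\begin{itemize}
\item[\rm(a)] $D_A$ is weakly compact.
\item[\rm(b)] $\dom A$ lies in a separable closed subspace $V$ whose dual has the Schur property.
\item[\rm(c)] $X$ has the Dunford--Pettis property, and $\dom A$ lies in a separable closed subspace $V$ containing no copy of $\ell_1$.
\item[\rm(d)] $\dom A$ is a closed subspace $V$ isomorphic to some $c_0(\Gamma)$ or $\mathcal K(H)$.
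\end{itemize}
\end{proposition}

\begin{proof}
In case (a) take $K=D_A$.

In cases (b) and (c), let $(d_n)$ be dense in $D_A$. The compact set $K:=\cconv\{\pm d_n/n\mid n\ge1\}$ satisfies (T1). For (T2) it suffices to show that $\|f_n\|_{B_V}\to0$ for every weakly null sequence $(f_n)$. In (b) this is the Schur property. In (c), every sequence in $B_V$ has a weakly Cauchy subsequence by Rosenthal's theorem \cite{Ros}. The Dunford--Pettis property gives $\scal{x_n}{f_n}\to0$ whenever $(x_n)$ is weakly Cauchy and $(f_n)$ is weakly null \cite{Die}, and the assertion follows.

In case (d), by Lemma~\ref{l:D} and scaling, it suffices to find an absolutely convex weakly compact $K\subseteq V$ with dense span such that every weakly null sequence $(g_n)$ in $V^*$ with $\|g_n\|_K\to0$ is norm null. For $c_0(\Gamma)$ take the unit ball of $\ell_2(\Gamma)$, and use the Schur property of $\ell_1(\Gamma)$.

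For $\mathcal K(H)$ take the Hilbert--Schmidt unit ball. The $g_n$ are then trace class operators whose Hilbert--Schmidt norms tend to $0$. So $\|pg_n\|_1+\|g_np\|_1\to0$ for each finite rank projection $p$. Inductively we find a subsequence and mutually orthogonal finite rank projections $p_k$ with $\|g_{n_k}-p_kg_{n_k}p_k\|_1\to0$. If $\inf_n\|g_n\|_1>0$, a tail of the weakly null sequence $(p_kg_{n_k}p_k)$ would be equivalent to the unit vector basis of $\ell_1$, which is impossible. Applying this to every subsequence gives $\|g_n\|_1\to0$.
\end{proof}

\begin{corollary}\label{c:linf}
A maximally monotone linear relation $A$ has the sum property in each of the following cases.
\begin{itemize}
\item[\rm(i)] $X$ is $\ell_\infty$ or $L_\infty[0,1]$, and $\dom A$ lies in a separable closed subspace containing no copy of $\ell_1$.
\item[\rm(ii)] $X=\mathcal B(H)$ and $\dom A=\mathcal K(H)$.
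\end{itemize}
\end{corollary}

\begin{proof}
The spaces in (i) are Grothendieck spaces with the Dunford--Pettis property \cite{Gro}, and $\mathcal B(H)$ is a Grothendieck space \cite{Pf}. Apply Proposition~\ref{p:tame} and Theorem~\ref{t:main}(ii).
\end{proof}

\section{Further Consequences}\label{s:more}

A space has \emph{Pe\l czy\'nski's property (V)} if every bounded linear map on it that is not weakly compact is an isomorphism on some copy of $c_0$. Every $C(\Omega)$, with $\Omega$ compact Hausdorff, has this property \cite{Pel}. Among such spaces, the sum property characterizes the Grothendieck spaces.

\begin{corollary}
Let $X$ have property (V). Then $X$ is a Grothendieck space if and only if $N_V$ has the sum property for every proper subspace $V$ isomorphic to $c_0$.
\end{corollary}

\begin{proof}
If $X$ is a Grothendieck space, use Proposition~\ref{p:tame}(d) and Theorem~\ref{t:main}(ii). Otherwise some bounded linear map $X\to c_0$ is not weakly compact, and hence is an isomorphism on a copy $V$ of $c_0$. Passing to a hyperplane of $V$, we may assume that $V\ne X$. Then $B_V$ is not a Grothendieck set, and Theorem~\ref{t:main}(i) applies.
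\end{proof}

For ideals of continuous functions we obtain a complete answer.

\begin{corollary}
Let $U$ be a proper open subset of a compact Hausdorff space $\Omega$, and let $V$ be the ideal of functions in $C(\Omega)$ that vanish off $U$. Then $N_V$ has the sum property if and only if every point of $U$ is isolated and $B_V$ is a Grothendieck set in $C(\Omega)$. In particular, for a proper closed ideal $V$ of $\ell_\infty$, the relation $N_V$ has the sum property exactly when $V\subseteq c_0$.
\end{corollary}

\begin{proof}
If every point of $U$ is isolated, then $V=c_0(U)$, and Theorem~\ref{t:main} applies by Proposition~\ref{p:tame}(d).

Otherwise $U$ contains an infinite compact set $\Omega_0$. Choose points $t_0,t_1,\ldots$ in $\Omega_0$ with pairwise disjoint open neighbourhoods in $U$. Choose $e_j\in V$ supported in these neighbourhoods, with $0\le e_j\le1=e_j(t_j)$. Put
\[
C:=\{x\in C(\Omega)\mid x(t_j)\ge0\text{ for all }j\ge1,\ \ x(t_j)\to0\}.
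\]
Then $\pm e_0\in C$. If $w\in V$ equals $1$ on $\Omega_0$, then $x-wx\in C$ for every $x$. So (O1) holds. For (O2), let $f_j$ be evaluation at $t_j$ and let $v_j:=3(e_1+\dots+e_{j-1})+e_j$, for $j\ge1$. By Proposition~\ref{p:obs}, $N_V$ fails the sum property.

The last assertion is the case $\Omega=\beta\NN$.
\end{proof}

At the first uncountable density, the scope of the conjecture depends on set theory.

\begin{corollary}
If ZFC is consistent, the following statement is independent of it: whenever $V$ is a proper closed subspace of a Banach space of density $\aleph_1$, the relation $N_V$ has the sum property if and only if $V$ is reflexive.
\end{corollary}

\begin{proof}
If $V$ is reflexive, $N_V$ has the sum property by Proposition~\ref{p:tame}(a) and Theorem~\ref{t:main}(ii). Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, compact Hausdorff spaces of weight at most $\aleph_1$ are sequentially compact \cite{vD}. This applies to $B_{X^*}$ with its weak$^*$ topology. Proposition~\ref{p:seq}, with $Q$ the identity, and Proposition~\ref{p:obs} then give the converse.

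Under the continuum hypothesis, $\ell_\infty$ has density $\aleph_1$. By Corollary~\ref{c:linf}, its subspace $c_0$ is then a counterexample to the statement.
\end{proof}

The next two examples show that neither half of tameness can be removed from Theorem~\ref{t:main}(ii), even when $X$ is a Grothendieck space.

\begin{example}[(T1) is needed]
Let $X$ be the space of bounded, countably supported functions on $\omega_1$, with the supremum norm. Every sequence in $X$ lies in a copy of $\ell_\infty$, so $X$ is a Grothendieck space by the Eberlein--\v Smulian theorem. Let $V$ be the proper closed subspace of functions that are continuous for the order topology. Its dual $\ell_1(\omega_1)$ has the Schur property, so $N_V$ satisfies (T2) with $K=\{0\}$.

Put $C:=\{x\mid x(\alpha)\ge0\text{ for all }\alpha\ge1\}$. It contains $\pm1_{\{0\}}\in V$. If $x$ is supported in $[0,\alpha]$, then $x+\|x\|1_{[0,\alpha]}\in C$. So (O1) holds. For successor ordinals $\alpha$, let $f_\alpha$ be evaluation at $\alpha$ and let $v_\alpha:=3\cdot1_{[0,\alpha[}+1_{\{\alpha\}}\in V$. These satisfy \eqref{e:tri}, and \eqref{e:inf} holds because supports are countable. By Proposition~\ref{p:obs}, $N_V$ fails the sum property.
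\end{example}

The second example has a separable domain, and uses a different family in (O2) for each $\eta$. The space is in the spirit of Bendov\'a's example \cite{Ben} of a Grothendieck space without the quantitative Grothendieck property.

\begin{example}[(T2) is needed]\label{ex:T2}
Let $X_n$ be $\ell_\infty$ with the equivalent norm
\[
\max\big\{\|\xi\|_\infty,\ n\limsup_j|\xi(j)|\big\},
\]
and let $X$ be the $\ell_2$-sum of the spaces $X_n$, $n\ge1$. A weak$^*$ null sequence in $X^*$ is bounded and has weakly null components. Since $X^{**}$ is the $\ell_2$-sum of the $X_n^{**}$, the sequence is weakly null. So $X$ is a Grothendieck space. The proper closed subspace
\[
V:=\{x\in X\mid x_n\in c_0\text{ for all }n\}=\ell_2(c_0)
\]
is separable, so $N_V$ satisfies (T1) with a compact set $K$. Put
\[
C:=\{x\in X\mid x_n(j)+x_1(1)/n\ge0\text{ for all }n\ge2,\ j\ge1\}.
\]

The line spanned by the second unit vector of $X_1$ lies in $C\cap V$. Given $x\in X$, define $a$ by
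\[
a_1:=(2\|x\|,0,0,\ldots),\qquad a_n(j):=\max\{|x_n(j)|-\|x\|/n,\ 0\}\quad(n\ge2).
\]
For $n\ge2$ we have $\|a_n\|_\infty\le\|x_n\|_\infty$, and $a_n\in c_0$ because $\limsup_j|x_n(j)|\le\|x\|/n$. Thus $a\in V$ and $x+a\in C$, which proves (O1).

Given $\eta>0$, fix $n\ge2$ with $1/n\le\eta$. Define $\scal x{f_j}:=x_n(j)+x_1(1)/n$. Let $v_j$ have $n$th component $(3,\ldots,3,1,0,0,\ldots)$, with the $1$ in position $j$, and all other components zero. Then $v_j\in C\cap3B_V$, $\|f_j\|\le2$, and \eqref{e:tri} holds. For $y\in V$ we have $\scal y{f_j}\to y_1(1)/n\le\eta\|y\|$. So (O2) holds with $L=3$, and $N_V$ fails the sum property by Proposition~\ref{p:obs}.

Since $V^*$ is separable, $V$ contains no copy of $\ell_1$. By Corollary~\ref{c:linf}, $N_V$ does have the sum property when $V$ is embedded in $\ell_\infty$ instead.
\end{example}

Our methods leave two questions unanswered.

\begin{problem}
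Let $V$ be a subspace of $\ell_\infty$ isomorphic to $\ell_1$. Does $N_V$ have the sum property?
\end{problem}

\begin{problem}
Which separable closed subspaces $V$ of an arbitrary Banach space give a relation $N_V$ with the sum property? By Example~\ref{ex:T2}, it is not enough that $B_V$ be a Grothendieck set.
\end{problem}

\end{document}
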